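# Exact conditions for proper posteriors in reparameterised location-scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamary, Lee and Robert (2016) parameterised univariate Gaussian mixtures by their overall mean and variance, and showed that an improper prior on these two parameters gives a proper posterior for almost every sample. They left the multivariate construction open. We construct such priors in any dimension $d$ and determine exactly which samples give a proper posterior, for all values of the hyperparameters and any number $k\ge2$ of components. Under the uniform member of the family, the posterior is proper if and only if no hyperplane contains either the whole sample or $d+2$ observations. The univariate prior recommended by Kamary et al. gives a proper posterior if and only if there are at least two observations and no ties. We also characterise, for arbitrary component families, the rotation-invariant priors that give a proper posterior for every nondegenerate sample.

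## 1 Introduction

A Gaussian mixture on $\mathbb R^d$ with $k\ge 2$ components has density
$$
\sum_{i=1}^k p_i\,\phi(x\mid\mu_i,\Sigma_i),\qquad p_i>0,\quad \sum_{i=1}^k p_i=1, \tag{1}
$$
where $\phi$ is the normal density. Since a component may receive no observation, independent improper priors on the components are ruled out. Diebolt and Robert (1994), Wasserman (2000) and Stoneking (2014) respond by excluding allocations with nearly empty components. Mengersen and Robert (1996) and Robert and Titterington (1998) instead tie the components to a reference location and scale. Grazian and Robert (2018) show that the Jeffreys prior of the full model gives an improper posterior, and propose a univariate hierarchical alternative.

Kamary, Lee and Robert (2016), hereafter KLR, use the mean $\mu$ and standard deviation $\sigma$ of the mixture as the reference. Their Theorem 1 asserts that, for $d=1$, the prior $1/\sigma$ and any independent proper prior on the other parameters give a proper posterior from two observations on. Their proof covers two distinct observations and almost every larger sample. This conclusion rests on invariance. Berger, Pericchi and Varshavsky (1998) computed the marginal density of two observations in general location-scale models, and Tokdar and Martin (2021) did so for $d+1$ observations from a rotation-invariant random density under a right Haar prior. Almost sure propriety is therefore known to follow from invariance in any dimension.

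An almost sure result does not say whether a given dataset has a posterior. Fernández and Steel (1998, 1999) showed that rounded data can fall in the exceptional set for scale mixtures of normals, and Rubio and Steel (2015) gave conditions on ties for two-piece models. In those models the observations share one location or regression function. In (1), each component can collapse onto its own subspace while weights vanish at different rates. We know of no earlier exact criterion for this situation.

In this paper we extend the KLR construction to all dimensions (Section 2.1) and give a necessary and sufficient condition on the sample for propriety (Section 2.2). Section 2.3 settles the same question for the prior that KLR recommend. Section 2.4 identifies the priors for which their theorem holds at every nondegenerate sample. Section 3 gives examples and Section 4 concludes. Proofs are in the Supplementary Material.

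## 2 Multivariate reparameterisation

### 2.1 Mean and covariance of a mixture

The mean and covariance of (1) are
$$
\mu=\sum_i p_i\mu_i,\qquad \Sigma=\sum_i p_i\{\Sigma_i+(\mu_i-\mu)(\mu_i-\mu)^\top\}.
$$
Set $\gamma_i=\sqrt{p_i}\,\Sigma^{-1/2}(\mu_i-\mu)$ and $H_i=p_i\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}$. Let $F$ be a $k\times(k-1)$ matrix whose orthonormal columns are orthogonal to $(\sqrt{p_1},\dots,\sqrt{p_k})$. As $\sum_i\sqrt{p_i}\gamma_i=0$, we have $(\gamma_1,\dots,\gamma_k)=UF^\top$ for a unique $d\times(k-1)$ matrix $U$. The remaining constraints are
$$
H_1,\dots,H_k\ \text{positive definite},\qquad UU^\top+\sum_iH_i=I_d .
$$
They confine $(U,H_1,\dots,H_{k-1})$ to a bounded convex set. For $\alpha_0>0$ and $\nu>d-1$, we take the independent priors
$$
\pi(\mu,\Sigma)=|\Sigma|^{-(d+1)/2},\qquad p\sim\mathcal Dir(\alpha_0,\dots,\alpha_0),\qquad \pi(U,H)\propto\prod_{i=1}^k|H_i|^{(\nu-d-1)/2}. \tag{2}
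$$
The last factor is of the matrix Dirichlet type of Olkin and Rubin (1964). It is uniform when $\nu=d+1$. When $d=\nu=1$, (2) is one of the priors with uniform distributions on spheres described in Section 2.3 of KLR.

**Lemma 1.** *The prior on $(U,H)$ is proper. Up to a constant factor, (2) is the marginal of the hierarchical prior in which $p\sim\mathcal Dir(\alpha_0,\dots,\alpha_0)$, $\pi(\zeta,\Psi)=|\Psi|^{-(d+1)/2}$ and, independently given $(p,\zeta,\Psi)$,*
$$
\mu_i\sim\mathcal N(\zeta,\Psi/p_i),\qquad \Sigma_i\sim\mathcal W_d(\nu,\Psi/p_i).
$$

Here $\mathcal W_d$ is the Wishart distribution. The lemma shows that (2) is exchangeable in the components and that inference is affine equivariant.

### 2.2 Samples with a proper posterior

Let $h$ be the largest number of observations among $x_1,\dots,x_n$, counted with multiplicity, on one affine hyperplane. When $d=1$, $h$ is the largest multiplicity of a value.

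For a nonempty $A\subset\{1,\dots,n\}$, let $V_A$ be the linear span of the differences $x_j-x_l$, $j,l\in A$. Write
$$
m=|A|,\qquad b=n-m,\qquad r=\dim V_A .
$$
Suppose that $h<n$ and $r<d$, and put $a=d+r-\dim(V_A+V_{A^c})$. Thus $a=r+1$ if the observations in $A$ and in $A^c$ lie on two parallel hyperplanes, and $a=r$ otherwise. Define
$$
\kappa_b(a)=\max_{q\in\{0,\dots,a\}}q\,(a+b-\nu-1-q),\qquad
\Delta_A=(d-r)(m-1)-(r+2)\,b+\kappa_b(a),
$$
and let $\Delta$ be the maximum of $\Delta_A$ over the nonempty sets $A$ with $r<d$.

**Theorem 1.** *Let $d\ge1$, $k\ge2$, $\nu>d-1$ and $\alpha_0>0$. The posterior for the mixture (1) under the prior (2) is proper if and only if*

*(a) $h<\min(n,\nu+1)$, and*

*(b) $\Delta<2\alpha_0$.*

The criterion does not depend on $k$. Condition (a) prevents one component from flattening onto a hyperplane. Condition (b) prevents the whole mixture from flattening onto the observations in $A$ while a component of vanishing weight absorbs the others. In most cases only (a) needs checking.

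**Corollary 1.**

*(i) If $\nu\le d+2$, the posterior is proper if and only if (a) holds. In particular, for $\nu=d+1$ it is proper if and only if $h\le\min(n-1,d+1)$.*

*(ii) For any $\nu$, condition (a) suffices when $n\ge1+(d+2)(h-d)/2$. In particular, every sample of size $n\ge d+1$ in general position has a proper posterior.*

*(iii) If $d=1$, the posterior is proper if and only if $h<\min(n,\nu+1)$ and $3h<2n+2\alpha_0+1$.*

### 2.3 The double uniform prior

For $d=1$, write $H_i=\eta_i^2$ and $U=(u_1,\dots,u_{k-1})$. With $P_s=p_1+\dots+p_s$, KLR use the basis
$$
F_{is}=-\sqrt{\frac{p_ip_{s+1}}{P_sP_{s+1}}}\ \ (i\le s),\qquad F_{s+1,s}=\sqrt{\frac{P_s}{P_{s+1}}},\qquad F_{is}=0\ \ (i>s+1).
$$
Their *double uniform* prior combines $\pi(\mu,\sigma)=1/\sigma$ with a radius $\varphi^2\sim\mathcal Be(a_1,a_2)$. The vector $u$ has length $\varphi$ and independent uniform spherical angles, or a fair sign when $k=2$. The vector $\eta$ has length $\sqrt{1-\varphi^2}$ and independent spherical angles $\xi_1,\dots,\xi_{k-1}$, uniform on $[0,\pi/2]$, so that $\eta_1=\sqrt{1-\varphi^2}\cos\xi_1$. This prior is not of the form (2) in general.

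**Theorem 2.** *Let $k\ge2$, $a_1\ge1/2$ and $a_2>0$, and give the weights any independent proper prior on the open simplex. The double uniform posterior is proper if and only if $n\ge2$ and all observations are distinct.*

This includes the uniform prior on $\varphi^2$ in Section 2.4 of KLR. One tie is enough to lose the posterior, however large the sample. For instance, KLR analyse 2000 tomography readings on a grey scale with 256 levels. If those readings are integers, ties are unavoidable and the posterior does not exist.

### 2.4 Priors that accept every sample

We now allow any component families and any proper prior on the standardised mixture. Let $f$ be a random density on $\mathbb R^d$ with mean $0$ and covariance $I_d$. When $d\ge2$, assume that its law is invariant under orthogonal transformations. Observations are drawn independently from $|\Sigma|^{-1/2}f(\Sigma^{-1/2}(x-\mu))$, and $\pi(\mu,\Sigma)=|\Sigma|^{-(d+1)/2}$ independently of $f$. For $d=1$ this contains the setting of Theorem 1 of KLR.

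**Theorem 3.** *The posterior is proper for every sample not contained in a hyperplane if and only if, for every integer $m\ge1$,*
$$
\mathbb E\int f(v)^m\,dv<\infty\qquad\text{and}\qquad \mathbb E\int|v|^mf(v)\,dv<\infty . \tag{3}
$$

By Theorems 1 and 2, none of the priors above satisfies (3). A small modification does.

**Corollary 2.** *Multiply (2) by $\exp\{-\varepsilon\sum_i(p_i^{-1}+\operatorname{tr}H_i^{-1})\}$, with any $\varepsilon>0$. The posterior is then proper if and only if the sample is not contained in a hyperplane.*

## 3 Examples

**Example 3.1.** Take $d=1$ and the sample $(0,0,0,0,0,1)$. By Corollary 1(iii), the posterior is proper if and only if $\nu>4$ and $\alpha_0>1$. With uniform weights, no value of $\nu$ gives a posterior.

**Example 3.2.** Condition (b) can fail without ties. Take $d=6$, $\nu=16$ and $\alpha_0=1$, with twelve distinct collinear observations and eighteen generic ones. Then $h=16$, so (a) holds. For the collinear set, $r=a=1$ and $\kappa_{18}(1)=1$, so $\Delta_A=55-54+1=2$. The posterior is improper.

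**Example 3.3.** For a general proper prior, distinct observations do not suffice. Take $d=1$ and three equally weighted standardised components, with common standard deviation $\tau\sim\mathcal U(0,1)$ and means $(-1,0,1)\sqrt{3(1-\tau^2)/2}$. For the sample $(-1,0,1)$ and small $\tau$, the likelihood is at least $c\tau^{-3}$ on a set of $(\mu,\sigma)$ with prior measure at least $c\tau^2$. The marginal likelihood is therefore infinite.

## 4 Conclusion

The mean-variance parameterisation extends to multivariate Gaussian mixtures, and the existence of the posterior under (2) can be decided from the affine geometry of the sample. The same is true of the double uniform prior. For other priors, Theorem 3 decides whether all nondegenerate samples are admissible, but does not list the exceptions when (3) fails. We have not studied the statistical performance of these priors or the simulation of their posteriors.

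# Supplementary material

We write $M(x)$ for the marginal likelihood. Positive constants $c,C$ may change between occurrences. They may depend on the sample and on fixed parameters, but never on the weights or other variables of integration. Integrands are nonnegative, so integrals may be interchanged freely. The matrix Jacobians used are standard (Muirhead, 1982, Chapter 2).

## A Proof of Lemma 1

Fix $p$. In the hierarchical model put $G=(\sqrt{p_1}\mu_1,\dots,\sqrt{p_k}\mu_k)F$ and $W_i=p_i\Sigma_i$. Given $(\zeta,\Psi)$, the following are independent: $\mu\sim\mathcal N(\zeta,\Psi)$, the columns of $G$, each $\mathcal N(0,\Psi)$, and the $W_i\sim\mathcal W_d(\nu,\Psi)$. Moreover $\Sigma=GG^\top+\sum_iW_i$.

Let $\nu_*=k-1+k\nu$. Integrating out $\zeta$ and then $\Psi$ leaves a density of $(\mu,G,W)$ proportional to
$$
\prod_i|W_i|^{(\nu-d-1)/2}\int|\Psi|^{-(\nu_*+d+1)/2}e^{-\operatorname{tr}(\Psi^{-1}\Sigma)/2}\,d\Psi
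= C\,|\Sigma|^{-\nu_*/2}\prod_i|W_i|^{(\nu-d-1)/2}.
$$
Substitute $G=\Sigma^{1/2}U$ and $W_i=\Sigma^{1/2}H_i\Sigma^{1/2}$, with free variables $(\Sigma,U,H_1,\dots,H_{k-1})$. The Jacobian is $|\Sigma|^{(k-1)(d+2)/2}$, so the total power of $|\Sigma|$ is $-(d+1)/2$. This gives (2), with a constant free of $p$.

If instead $\Psi=I_d$ is held fixed, the same substitution factorises the probability density of $(G,W)$ into a function of $\Sigma$ times $\prod_i|H_i|^{(\nu-d-1)/2}$. The latter is therefore integrable. ∎

## B Proof of Theorem 1

We expand the likelihood over allocations, bound the contribution of one component from above and below, and then find the rate at which each term can grow as weights vanish.

### B.1 Allocations

For $y_1,\dots,y_b\in\mathbb R^d$ let
$$
g_b(y)=\mathbb E\prod_{j=1}^b\phi(y_j\mid\gamma,W),\qquad \gamma\sim\mathcal N(0,I_d),\quad W\sim\mathcal W_d(\nu,I_d)\ \text{independent},
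$$
with $g_0=1$. This function is unchanged when one orthogonal map is applied to all the $y_j$.

For an allocation $z\in\{1,\dots,k\}^n$, put $B_i=\{j:z_j=i\}$, $n_i=|B_i|$ and $w_j=p_{z_j}$. By Lemma 1, $M(x)=c\sum_z\mathbb E[M_z(p)]$, where
$$
M_z(p)=\prod_jw_j^{1+d/2}\int|\Psi|^{-(n+d+1)/2}\prod_ig_{n_i}\Big(\big(\sqrt{p_i}\,\Psi^{-1/2}(x_j-\zeta)\big)_{j\in B_i}\Big)\,d\zeta\,d\Psi. \tag{4}
$$
An invertible affine map of the data with linear part $T$ multiplies (4) by $|\det T|^{-(n-1)}$.

### B.2 One component

Fix $b\ge1$. Put $\lambda=\nu+1-b$ and $\delta_l=\kappa_b(d-l+1)-\kappa_b(d-l)$ for $1\le l\le d$.

**Lemma 2.** *We have $\delta_1\ge\dots\ge\delta_d\ge0$. For each $l$, either $\delta_l=0$ or $\delta_l<b-l$.*

*Proof.* The value $\kappa_b(a)$ is the maximum of $q(u-\lambda)$ over nonnegative integers with $q+u=a$. It is nonnegative and nondecreasing in $a$. Let $(q,u)$ be optimal for some $a\ge1$. Comparing with $(q,u\pm1)$ if $u\ge1$, and with $(q\pm1,u)$ otherwise, gives $\kappa_b(a+1)+\kappa_b(a-1)\ge2\kappa_b(a)$. This proves the first claim.

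If $\delta_l>0$, an optimal pair for $a=d-l+1$ has $q\ge1$. Comparing with $(q-1,u)$ gives $\delta_l\le u-\lambda\le d-l-\lambda<b-l$, since $\nu>d-1$. ∎

Let $S=\sum_j(y_j-\bar y)(y_j-\bar y)^\top$ have rank $r$ and eigenvalues $s_1^2\ge\dots\ge s_d^2$, with $s_l\ge0$. Let $\rho=\max_j|y_j|$. The next lemma is essentially an estimate of the matrix Bessel integral of Herz (1955) near singular arguments.

**Lemma 3.**

*(i) Suppose that $r=d$ or $b-r-1<\nu+1-d$. Then $\kappa_b(d-r)=0$ and, for every $\varepsilon>0$,*
$$
g_b(y)\le Ce^{-\rho/4}\prod_{l=1}^rs_l^{-\delta_l-\varepsilon}.
$$

*(ii) Let $C_0>0$, $0<\epsilon\le1$ and $0\le a\le d$. If $\rho\le C_0$ and the $a$ smallest $s_l$ are at most $C_0\epsilon$, then $g_b(y)\ge c\,\epsilon^{-\kappa_b(a)}$.*

*(iii) If $r<d$ and $b\ge\nu+1$, then $g_b(y)=\infty$.*

In (i) the constant does not depend on $y$. In (ii) it depends on $y$ and $\epsilon$ only through $C_0$.

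*Proof.* We may assume that $S=\operatorname{diag}(s_l^2)$. Write $W=L\operatorname{diag}(v_l^2)L^\top$, with $v_l>0$ and $L$ unit lower triangular, and put $N=L^{-1}$. Then
$$
|W|^{(\lambda-d-1)/2}dW=2^d\prod_lv_l^{\lambda+d+1-2l}\frac{dv_l}{v_l}\,dN,\qquad
\operatorname{tr}(W^{-1}S)=\sum_{j\le l}\frac{N_{lj}^2s_j^2}{v_l^2}. \tag{5}
$$
The last $q$ exponents $\lambda+d+1-2l$ sum to $q(\lambda-d+q)$.

*Parts (ii) and (iii).* Integrating out $\gamma$ gives
$$
g_b(y)=c\int\phi(\bar y\mid0,I_d+W/b)\,|W|^{(\lambda-d-1)/2}e^{-\operatorname{tr}(W+W^{-1}S)/2}\,dW.
$$
For $0\le q\le a$, restrict the integral to the following region:

- $v_l\in[1,2]$ for $l\le d-q$, and $v_l\in[\epsilon,2\epsilon]$ for $l>d-q$;
- $|N_{lj}|\le\epsilon$ when $l>d-q$ and $j\le d-a$, and $|N_{lj}|\le1$ otherwise.

There $W$ and $\operatorname{tr}(W^{-1}S)$ are bounded. By (5), the region contributes at least
$$
c\,\epsilon^{q(\lambda-d+q)+q(d-a)}=c\,\epsilon^{-q(a-q-\lambda)}.
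$$
Optimising over $q$ proves (ii). Under (iii), $s_d=0$ and $\lambda\le0$. Take $a=q=1$ and $\epsilon=2^{-1},2^{-2},\dots$. These regions have disjoint interiors and each contributes at least $c$, which proves (iii).

*Part (i).* The hypothesis says that $r=d$ or $\lambda+1-(d-r)>0$. In both cases $\kappa_b(d-r)=0$.

Put $Q=\sum_j(y_j-\gamma)^\top W^{-1}(y_j-\gamma)$. Then
$$
\rho\le|\gamma|+\sqrt{Q\operatorname{tr}W}\le(1+|\gamma|^2+Q+\operatorname{tr}W)/2,
$$
so that $e^{-(|\gamma|^2+Q+\operatorname{tr}W)/2}\le Ce^{-\rho/2}e^{-(Q+\operatorname{tr}W)/4}$. Integrating over $\gamma$ gives $g_b(y)\le Ce^{-\rho/2}K(S)$, where
$$
K(S)=\int|W|^{(\lambda-d-1)/2}e^{-\operatorname{tr}(W+W^{-1}S)/4}\,dW.
$$
We have $K(S)\le K(S/(1+b\rho^2))$ and $s_1^2\le b\rho^2$, and powers of $1+\rho$ are absorbed by $e^{-\rho/4}$. It is thus enough to prove $K(S)\le C\prod_{l\le r}s_l^{-\delta_l-\varepsilon}$ when $s_1\le1$.

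Run the Cholesky algorithm, pivoting at each step on the largest remaining diagonal entry. This shows that, after a permutation of the coordinates, any $W$ has $v_1\ge\dots\ge v_d$ and $|L_{lj}|\le1$. The entries of $N$ are then bounded. Treat each permutation separately, and write $\tilde s_l$ for the permuted $s_l$.

Use $\operatorname{tr}W\ge\sum_lv_l^2$ and integrate over $N$. For any fixed $R>0$, what remains to be integrated against $\prod_l dv_l/v_l$ is at most
$$
C\prod_l\Big\{(1\wedge v_l^{-1})\,(1\wedge v_l)^{\lambda+d+1-2l}\,(1\wedge v_l/\tilde s_l)^R\prod_{j<l}(1\wedge v_l/\tilde s_j)\Big\},
$$
with the convention $v/0=\infty$. For $s\le1$ we have $1\wedge v/s=\exp(-\int_0^1\mathbb 1\{v<t\le s\}\,dt/t)$. The bound therefore equals $C\prod_l(1\wedge v_l^{-1})\exp(-\int_0^1E(t)\,dt/t)$, where $q=\#\{l:v_l<t\}$ and
$$
E(t)=q(\lambda-d+q)+\#\{(j,l):j<l,\ v_l<t\le\tilde s_j\}+R\,\#\{l:v_l<t\le\tilde s_l\}.
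$$

Choose $R$ so large that $E(t)\ge1$ whenever the last count is nonzero. Let $a(t)=\#\{l:s_l<t\}$. If the last count is zero, the $d-a(t)$ indices with $\tilde s_j\ge t$ are all among the first $d-q$. Then $q\le a(t)$ and $E(t)=q(\lambda+q-a(t))$. Hence, in all cases,
$$
E(t)\ge-\kappa_b(a(t))=-\sum_{l\le r}\delta_l\,\mathbb 1\{s_l<t\}.
$$
For $t\le s_r$, with $s_0=1$, we have $a(t)=d-r$. In this range $E(t)=0$ if $q=0$, while the hypothesis gives $E(t)\ge e_0$ if $q\ge1$, for a constant $e_0>0$. It follows that
$$
\exp\Big(-\int_0^1E(t)\frac{dt}t\Big)\le(1\wedge v_d/s_r)^{e_0}\prod_{l\le r}s_l^{-\delta_l}\le\prod_{l=1}^d(1\wedge v_l/s_r)^{e_0/d}\prod_{l\le r}s_l^{-\delta_l}.
$$
Integrating over the $v_l$ gives $K(S)\le C(1+\log(1/s_r))^d\prod_{l\le r}s_l^{-\delta_l}$, which implies (i). ∎

### B.3 Coordinates adapted to the weights

Assume $h<n$, and fix $z$ and $p$. Scan the observations in order of decreasing $w_j$, keeping each one that lies outside the affine hull of those already kept. This selects an affine basis with weights $\omega_0\ge\dots\ge\omega_d$. Only finitely many bases can occur. At the cost of a factor bounded above and below, we may therefore assume that the selected points are $0,e_1,\dots,e_d$, where $(e_l)$ is the standard basis.

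For $0<t\le\omega_0$ let $A_t=\{j:w_j>t\}$ and $r_t=\#\{l\ge1:\omega_l>t\}$. By construction, for $t<\omega_0$ the observations in $A_t$ have affine hull $\operatorname{span}(e_1,\dots,e_{r_t})$.

Let $D=\operatorname{diag}(\sqrt{\omega_1},\dots,\sqrt{\omega_d})$. In (4), substitute $\Psi^{-1}=D^{-1}\Omega D^{-1}$ and $u=-\sqrt{\omega_0}\,\Omega^{1/2}D^{-1}\zeta$. Orthogonal invariance allows us to replace $\Psi^{-1/2}$ by $\Omega^{1/2}D^{-1}$. We obtain
$$
M_z(p)=J\int|\Omega|^{(n-d-2)/2}\prod_ig_{n_i}\big((y_j)_{j\in B_i}\big)\,du\,d\Omega, \tag{6}
$$
where
$$
y_j=\sqrt{w_j}\,\Omega^{1/2}D^{-1}x_j+\sqrt{w_j/\omega_0}\,u,\qquad
J=\omega_0^{-d/2}\prod_jw_j^{1+d/2}\prod_{l=1}^d\omega_l^{-(n-1)/2}.
$$
Let $X_i$ be the $d\times n_i$ matrix of centred observations of $B_i$, and put $Y_i=\sqrt{p_i}\,D^{-1}X_i$. The centred vectors $y_j$, $j\in B_i$, form the matrix $\Omega^{1/2}Y_i$.

### B.4 Necessity

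Suppose that $h=n$. If $n=1$, integrating over $\mu$ leaves $\int|\Sigma|^{-(d+1)/2}d\Sigma=\infty$. If $n\ge2$, an affine map of determinant 2 fixes the sample, so $M(x)=2^{1-n}M(x)$. Since $M(x)>0$, it is infinite.

Suppose that $\nu+1\le h<n$. Allocate $h$ observations on a hyperplane to component 1 and the rest to component 2. By Lemma 3(iii), the integrand of (4) is everywhere infinite.

Finally, suppose that (a) holds and $\Delta_A\ge2\alpha_0$ for some $A$. Allocate $A$ to component 1 and $A^c$ to component 2, and let $p_1\ge1/2$ and $p_2\le1/4$. Then $\omega_0=\dots=\omega_r=p_1$ and $\omega_{r+1}=\dots=\omega_d=p_2$, so
$$
J\ge c\,p_2^{\{(d+2)b-(n-1)(d-r)\}/2}=c\,p_2^{-\{(d-r)(m-1)-(r+2)b\}/2}.
$$
Restrict (6) to $|u|\le1$ and $I_d\le\Omega\le2I_d$. All the $y_j$ are then bounded, because the last $d-r$ coordinates of $x_j$ vanish for $j\in A$.

The first $r$ rows of $Y_2$ are $O(\sqrt{p_2})$, and its other rows have rank $\dim(V_A+V_{A^c})-r=d-a$. Hence $a$ of the $d$ singular values of $\Omega^{1/2}Y_2$, zeros included, are $O(\sqrt{p_2})$. Lemma 3(ii) bounds the factor of component 1 below by $c$, and that of component 2 by $c\,p_2^{-\kappa_b(a)/2}$. Thus $M_z(p)\ge c\,p_2^{-\Delta_A/2}$, and
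$$
M(x)\ge c\int_0^{1/4}p_2^{\alpha_0-1-\Delta_A/2}\,dp_2=\infty.
$$

### B.5 Sufficiency

Assume (a) and (b). A set of $b'$ observations with affine dimension $r'<d$ can be enlarged by $d-1-r'$ further observations while staying on a hyperplane. Hence
$$
b'-r'-1\le h-d<\nu+1-d. \tag{7}
$$
Lemma 3(i) therefore applies to every nonempty $B_i$. Below, $i$ runs over these components only.

Let $d_i=\operatorname{rank}X_i$, and let $\delta_{il}$ be $\delta_l$ for $b=n_i$. Put $\beta_{il}=\delta_{il}+\varepsilon$ for $l\le d_i$ and $\beta_{il}=0$ for $l>d_i$. By Lemma 2, $\beta_{il}$ is nonincreasing in $l$. Since $n>d$ and $n(n_i-l)/n_i\le n-l$, the same lemma shows that, for small $\varepsilon$,
$$
n\beta_{il}/n_i<n-l\qquad(1\le l\le d). \tag{8}
$$

**Step 1: integrating over $(u,\Omega)$.** The values of $y_j$ at the basis points are $u$ and $\Omega^{1/2}e_l+\sqrt{\omega_l/\omega_0}\,u$. Hence $\max_j|y_j|\ge c(|u|+\sqrt{\operatorname{tr}\Omega})$.

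Write $s_l(\cdot)$ for the $l$th largest singular value. Let $O_i$ be an orthogonal matrix of ordered left singular vectors of $Y_i$. Let $t_{i1},\dots,t_{id}$ be the diagonal of the lower Cholesky factor of $O_i^\top\Omega O_i$. For $l\le d_i$,
$$
\prod_{j\le l}s_j(\Omega^{1/2}Y_i)\ge\prod_{j\le l}s_j(Y_i)\,t_{ij}.
$$
Indeed, the left side is the largest factor by which $\Omega^{1/2}Y_i$ multiplies $l$-dimensional volumes, and the right side is that factor on the span of the first $l$ right singular vectors of $Y_i$. Raise this inequality to the power $\beta_{il}-\beta_{i,l+1}\ge0$, with $\beta_{i,d+1}=0$, and multiply over $l$. Lemma 3(i) and (6) then give
$$
M_z(p)\le CJ\prod_i\prod_{l\le d_i}s_l(Y_i)^{-\beta_{il}}\int\prod_i\prod_lt_{il}^{-\beta_{il}}\;|\Omega|^{(n-d-2)/2}e^{-c\sqrt{\operatorname{tr}\Omega}}\,d\Omega .
$$
Apply Hölder's inequality to the product over $i$, with exponents $n/n_i$. The measure $|\Omega|^{(n-d-2)/2}e^{-c\sqrt{\operatorname{tr}\Omega}}d\Omega$ is orthogonally invariant. In Cholesky coordinates, with $\|T\|$ the Frobenius norm, the $i$th resulting integral is
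$$
2^d\int\prod_lT_{ll}^{\,n-l-1-n\beta_{il}/n_i}\,e^{-c\|T\|}\,dT.
$$
It is finite by (8) and does not depend on $O_i$. Therefore
$$
M_z(p)\le CJ\prod_i\prod_{l\le d_i}s_l(Y_i)^{-\beta_{il}}. \tag{9}
$$

**Step 2: summing over the scales of the weights.** Let $c_i(t)$ be the rank of the last $d-r_t$ rows of $X_i$. It is a nondecreasing, right-continuous function of $t$, equal to $0$ for $t<p_i$ and to $d_i$ at $t=\omega_0$.

For $l\le d_i$, let $t^*$ be the least $t$ with $c_i(t)\ge l$. In $Y_i$, the last $d-r_{t^*}$ rows of $X_i$ are multiplied by factors of at least $\sqrt{p_i/t^*}$. Hence $s_l(Y_i)\ge c\sqrt{p_i/t^*}$. Also $\sum_{c_i(t)<l\le d_i}\delta_{il}=\kappa_{n_i}(d-c_i(t))$, because $\kappa_{n_i}(d-d_i)=0$. With $p_*=\min_{1\le i\le k}p_i$, this yields
$$
\prod_{l\le d_i}s_l(Y_i)^{-\beta_{il}}\le Cp_*^{-d\varepsilon/2}\exp\Big\{\frac12\int_{p_i}^{\omega_0}\kappa_{n_i}(d-c_i(t))\,\frac{dt}t\Big\}.
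$$
Put $m_t=|A_t|$ and $b_t=n-m_t$. Then
$$
J=\omega_0^n\prod_j\Big(\frac{w_j}{\omega_0}\Big)^{1+d/2}\prod_{l=1}^d\Big(\frac{\omega_l}{\omega_0}\Big)^{-(n-1)/2}
\le\exp\Big\{\frac12\int_0^{\omega_0}\big[(n-1)(d-r_t)-(d+2)b_t\big]\frac{dt}t\Big\}.
$$
Substituting both bounds in (9) gives
$$
M_z(p)\le Cp_*^{-kd\varepsilon/2}\exp\Big\{\frac12\int_{p_*}^{\omega_0}\Phi(t)\,\frac{dt}t\Big\}, \tag{10}
$$
where
$$
\Phi(t)=(d-r_t)(m_t-1)-(r_t+2)b_t+\sum_{i:\,p_i\le t}\kappa_{n_i}(d-c_i(t)).
$$
The integral starts at $p_*$ because $\Phi$ vanishes below $p_*$.

**Step 3: $\Phi(t)\le\max(\Delta,0)$.** Fix $t<\omega_0$ and drop it from the notation. The sets $B_i$ in the sum partition $A^c$. Put
$$
\tilde a_i=d-c_i=d+r-\dim(V_A+V_{B_i})\ge r.
$$
If $r=d$, then $\kappa_{n_i}(d)\le dn_i$, so $\Phi\le0$. If $r<d$ and the sum has one term, then $\Phi=\Delta_A$.

Suppose that $r<d$ and the sum has at least two terms. We claim that $\kappa_{n_i}(\tilde a_i)\le\kappa_{n_i+1}(r)$ for each of them.

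- If $\tilde a_i=r$, this is immediate.
- If $\tilde a_i=r+1$, then $B_i$ lies on a hyperplane, so $n_i<\nu+1$. The term $q=r+1$ in $\kappa_{n_i}(r+1)$ is negative, and the other terms are those of $\kappa_{n_i+1}(r)$.
- If $\tilde a_i\ge r+2$, then $A\cup B_i$ has affine dimension at most $d+r-\tilde a_i+1<d$. By (7), $\tilde a_i+n_i-\nu-1<r+2-m\le1$. Hence $\kappa_{n_i}(\tilde a_i)=0$.

The function $\psi(y)=\kappa_{y+2}(r)$, for real $y\ge0$, is convex and nondecreasing. It satisfies $\psi(0)=0$ because $r\le d-1<\nu$. It is therefore superadditive, and
$$
\sum_i\kappa_{n_i}(\tilde a_i)\le\sum_i\psi(n_i-1)\le\psi(b-2)=\kappa_b(r)\le\kappa_b(a).
$$
Thus $\Phi\le\Delta_A$ in this case too.

By (10), $M_z(p)\le Cp_*^{-\{\max(\Delta,0)+kd\varepsilon\}/2}$. Under (b), the power of $1/p_*$ is less than $\alpha_0$ for small $\varepsilon$. The bound is then integrable under the Dirichlet prior, and $M(x)<\infty$. ∎

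## C Proof of Corollary 1

Assume (a), and take $A$ with $r<d$. Since the sample spans $\mathbb R^d$ affinely, $b\ge d-r$. Put $e=m-r-1$, which is at most $h-d$ by (7).

The value $q=r+1$ occurs in $\kappa_b(a)$ only if $A^c$ lies on a hyperplane, and its term is then negative. For $1\le q\le r$ we have $a+b-\nu-1-q<b-(d-r)$. Hence $\kappa_b(a)\le r(b-d+r)$, and
$$
\Delta_A\le(d-r)e-2b=(d-r)(e-2)+2(e+d+1-n).
$$
If $e\le2$, this is at most $0$. That covers every $A$ when $\nu\le d+2$, and proves (i). If $e>2$, it is at most $(d+2)(h-d)-2(n-1)$, which proves (ii). For $d=1$ we have $r=0$ and $\kappa_b(a)=0$, so $\Delta=3h-2n-1$. This proves (iii). ∎

## D Proof of Theorem 2

**Necessity.** The case $n=1$ is as in Section B.4. Suppose that $x_1=x_2$. Allocate these two observations to component 1 and all others to component 2. Restrict $p$ to a compact subset of the open simplex with positive prior mass. Further restrict
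$$
\sigma\in[1,2],\quad \varphi^2\in[\tfrac14,\tfrac34],\quad \xi_1\in[\tfrac\pi4,\tfrac\pi2),\quad \xi_s\in[\tfrac\pi6,\tfrac\pi3]\ \ (s\ge2).
$$
The condition $|\mu_1-x_1|\le\eta_1$ defines an interval of values of $\mu$ of length $2\eta_1$. On it the likelihood is at least $c\eta_1^{-2}$. Hence $M(x)\ge c\int_{\pi/4}^{\pi/2}d\xi_1/\cos\xi_1=\infty$.

**Sufficiency.** We first dominate the prior by a sum of Gaussian ones.

Multiplying $(u,\eta)$ by an independent positive variable does not change $M(x)$, since the factor is absorbed by $\sigma$. Choose a multiplier $\varsigma$ with density proportional to $\varsigma^{2a_1+2a_2-1}$ on $(0,1)$. The new lengths $R=|u|$ and $V=|\eta|$ have density proportional to $R^{2a_1-1}V^{2a_2-1}$ on the quarter disc. As $a_1\ge1/2$, this is at most $V^{2a_2-1}$ on the unit square. For an upper bound we may thus take $R$ uniform on $(0,1)$ and $V$ independent, with density $2a_2V^{2a_2-1}$. Then $\mathbb E\eta_i^{-\theta}<\infty$ for any fixed $0<\theta<\min(1,2a_2)$.

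The density of $u$ is now $c\prod_{s\le k-2}R_s^{-1}$ on the unit ball, where $R_s^2=u_s^2+\dots+u_{k-1}^2$. Choosing powers of two with $\rho_s/2<R_s\le\rho_s$ shows that this density is at most
$$
C\sum_\rho\rho_{k-1}\prod_{s=1}^{k-1}\phi(u_s\mid0,\rho_s^2), \tag{11}
$$
where the sum is over sequences $1\ge\rho_1\ge\dots\ge\rho_{k-1}$ of powers of two. Put $\rho_0=1$.

Fix $\rho$, $\eta$, $p$ and an allocation $z$, with the observations ordered so that $z$ is nondecreasing. The standardised observations
$$
Z_j=(\gamma_i+\eta_i\epsilon_j)/\sqrt{p_i},\qquad i=z_j,\quad \epsilon_j\ \text{independent }\mathcal N(0,1),
$$
are jointly Gaussian. Let $\Lambda$ be the covariance matrix of $(Z_j-Z_1)_{j\ge2}$, and let $y=(x_j-x_1)_{j\ge2}$. Integrating over $(\mu,\sigma)$ gives
$$
I=c\,|\Lambda|^{-1/2}(y^\top\Lambda^{-1}y)^{-(n-1)/2}.
$$
Let $\delta=\min_{j\ne l}\operatorname{sd}(Z_j-Z_l)$. The Cauchy–Schwarz inequality gives $y^\top\Lambda^{-1}y\ge(x_j-x_l)^2/\operatorname{var}(Z_j-Z_l)$ for every pair. As there are no ties, $y^\top\Lambda^{-1}y\ge c/\delta^2$. Hence $I\le C\prod_{j\ge2}(\delta/\chi_j)$, where $\chi_j$ is the conditional standard deviation of $Z_j-Z_1$ given the earlier differences.

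Put $\tau_j^2=(\rho_{i-1}^2+\eta_i^2)/p_i$ for $i=z_j$. Since $\gamma_i=\sum_{s\ge i-1}F_{is}u_s$ and $\sum_sF_{is}^2\le1$, we have $\operatorname{sd}(Z_j)\le\tau_j$. There are two cases.

- If $z_j=z_{j-1}$, then $\chi_j\ge\eta_i/\sqrt{p_i}\ge\delta/\sqrt2$.
- If $z_j>z_{j-1}$, neither $\epsilon_j$ nor $u_{i-1}$ enters the earlier differences, because $F_{l,i-1}/\sqrt{p_l}$ is the same for all $l<i$. The coefficient of $u_{i-1}$ in $Z_j-Z_1$ is $\{P_i/(p_iP_{i-1})\}^{1/2}\ge p_i^{-1/2}$. Hence $\chi_j\ge\tau_j$.

Since $\delta\le\tau_j+\tau_l$ for all $j\ne l$, at most one $\tau_j$ is smaller than $\delta/2$. Therefore $I\le C(1+\delta/\min_j\tau_j)$. Moreover $\delta\le C(\min_jp_{z_j})^{-1/2}$ and $\tau_j\ge\rho_{k-1}^{1-\theta}\eta_{z_j}^{\theta}$, so
$$
I\prod_jp_{z_j}\le C\rho_{k-1}^{\theta-1}\sum_i\eta_i^{-\theta}.
$$
Summing over $z$, integrating over $(p,\eta)$ and using (11),
$$
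M(x)\le C\sum_\rho\rho_{k-1}^\theta\le C\sum_{l\ge0}(l+1)^{k-2}2^{-l\theta}<\infty .\qquad∎
$$

## E Proof of Theorem 3 and Corollary 2

For $d=1$, symmetrising the law of $f$ replaces $M(x)$ by $\{M(x)+M(-x)\}/2$ and leaves (3) unchanged. We may thus assume orthogonal invariance for all $d$.

We start from the invariance calculation that underlies the identities of Berger et al. (1998) and Tokdar and Martin (2021). Label the sample $x_0,\dots,x_{n-1}$ so that $x_0,\dots,x_d$ is an affine basis. Write $x_j=\sum_{l=0}^d\lambda_{jl}x_l$ in barycentric coordinates. If $O$ is uniform on the orthogonal group, the image of the prior on $\Sigma$ under $B=O\Sigma^{-1/2}$ is $c|\det B|^{-d}dB$. Changing variables from $(\mu,B)$ to $U_l=B(x_l-\mu)$, $0\le l\le d$, gives
$$
M(x)=c\,\mathbb E\Big[|\det(U_1-U_0,\dots,U_d-U_0)|^{n-d-1}\prod_{j>d}f\Big(\sum_l\lambda_{jl}U_l\Big)\Big], \tag{12}
$$
where, given $f$, the $U_l$ are independent with density $f$.

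**Sufficiency.** Under (3), the determinant in (12) has all moments. Given $f$, let $g$ be the density of $Z=\sum_l\lambda_{jl}U_l$. Some $\lambda_{jl}$ is nonzero, so Young's convolution inequality gives $\|g\|_{m+1}\le C\|f\|_{m+1}$. By Hölder's inequality,
$$
\mathbb E f(Z)^m=\mathbb E\int f^mg\le C\,\mathbb E\int f^{m+1}<\infty.
$$
Every factor in (12) has all moments, so $M(x)<\infty$.

**Necessity.** For $m\ge2$, take an affine basis and $m$ further copies of $x_0$. Condition on $f$, $U_0=u$ and $U_1=v$. Each remaining column of the determinant has second moment matrix $I_d+uu^\top\ge I_d$. The determinant is linear in each column, so replacing these columns one at a time by standard Gaussian vectors does not increase its second moment. That second moment is therefore at least $(d-1)!\,|v-u|^2$. By Jensen's inequality and (12),
$$
\mathbb E\iint f(u)^{m+1}f(v)\,|v-u|^m\,du\,dv\le CM(x)<\infty .
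$$
Since $\int f(v)|v-u|^m\,dv\ge1$, we obtain $\mathbb E\int f^{m+1}<\infty$.

By Markov's inequality, the ball $|u|\le\sqrt{2d}$ has $f$-mass at least $1/2$. The integral of $f^{m+1}$ over this ball is then at least a constant free of $f$, by Jensen's inequality. Hence $\mathbb E\int(|v|-\sqrt{2d})_+^m\,f(v)\,dv<\infty$. These two bounds, for all $m\ge2$, imply (3). ∎

For Corollary 2, the standardised mixture has components $\mathcal N(\gamma_i/\sqrt{p_i},H_i/p_i)$, with $|\gamma_i|\le1$ and $H_i\le I_d$. Thus
$$
\sup f\le\sum_i|H_i|^{-1/2},\qquad \int|v|^mf(v)\,dv\le C\sum_ip_i^{-m/2}.
$$
The exponential factor gives both bounds finite moments of every order and preserves orthogonal invariance, so Theorem 3 applies. For a sample on a hyperplane, the first argument of Section B.4 uses only affine equivariance and shows that the posterior is improper. ∎
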